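\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\sD}{\mathscr D}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\XX}{\mathbb X}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
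\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nI}[1]{|#1|_{\mathrm I}}

\title{\bf Unified Optimality Conditions for Stochastic Control\\ with Controlled Diffusion and Correlated Rough Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lew showed that the adjoint of the It\^o Pontryagin maximum principle (PMP) is the conditional expectation of a pathwise rough adjoint, provided that the noise is Brownian and the diffusion does not depend on the control. We remove both restrictions. We study the system
$$
\dd x_t=b(t,x_t,u_t)\dd t+\sigma(t,x_t,u_t)\dd W_t+\gamma(t,x_t)\dd\bX_t,
$$
where the adapted random rough path $\bX$ may depend on the Brownian motion $W$ in any way. An example is a correlated fractional Brownian motion with Hurst index above $1/3$. For measurable controls, nonconvex control sets and terminal constraints in expectation, we prove a rough PMP with pathwise adjoints of first and second order. We show that their conditional expectations form the unique solution of a backward equation that extends Peng's adjoint equations, and we recover its Brownian integrands from anticipative rough integrals. The main estimate shows that exponential integrability of Cass--Litterer--Lyons type passes from $\bX$ to its joint lift with an It\^o process with bounded coefficients, without independence or Gaussianity.
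\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and Main Results}

Necessary conditions for stochastic optimal control come in two forms. In It\^o calculus, the adjoint is adapted and solves a backward stochastic differential equation (BSDE). If the control enters the diffusion, Peng's maximum principle adds a second, matrix-valued adjoint \cite{Peng,YZ}. In rough path theory, the adjoint is computed one sample at a time from its terminal value, so it anticipates the noise \cite{DFG,Lew1}.

Lew \cite{Lew2} recently proved a rough PMP for adapted controls and Gaussian rough noise, and linked the two adjoints by the \emph{conditional bridge} $p_t=\E[\mathbf p_t\mid\F_t]$. The bridge is proved for Brownian noise and a $C_b^4$ diffusion that does not depend on the control. Controlled diffusions are left open there. A measurable control lacks the time regularity needed for rough integration, and pathwise problems with a controlled noise coefficient can degenerate \cite{DFG,AC}. \textit{Is there a rough PMP, with a conditional bridge, when the control acts on the diffusion?}

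The restriction to Brownian noise raises a second question. For fractional Brownian motion (fBM), the process $\E[\mathbf p_t\mid\F_t]$ still appears in the rough PMP, but \cite{Lew2} gives no equation for it. \textit{Which backward equation does it solve when the noise is not a semimartingale?}

Maximum principles for equations with both It\^o and rough terms were proved by Horst and Zhang \cite{HZ} for affine rough coefficients, and by Friz, Horst, Theodorakopoulos and Zhang \cite{FHTZ} for nonlinear ones. The latter work includes a second-order principle with controlled Brownian diffusion and is, with \cite{Lew2}, the closest to ours. In both works the rough path is deterministic, or is an independent noise whose whole trajectory is frozen in advance. Freezing is not available for correlated noises, because conditioning on $\bX$ destroys the Brownian property of $W$. For fBM, see also \cite{HHS} for Hurst index above $1/2$, and \cite{BJ} for a linear fractional term with Hurst index below $1/2$. We answer both questions for a random rough path that is revealed over time and may be correlated with $W$.

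\paragraph{Problem setting and main results.}
Let $W$ be a Brownian motion in $\R^d$ and $\bX$ an adapted random rough path over $\R^e$. The indices $j\le d$ and $i\le e$ are summed when repeated. The state $x_t\in\R^n$ solves
\begin{equation}\label{eq:state}
\dd x_t=b(t,x_t,u_t)\dd t+\sigma_j(t,x_t,u_t)\dd W^j_t+\gamma_i(t,x_t)\dd\bX^i_t,\qquad x_0=\bar x_0.
\end{equation}
Given $h:\R^n\to\R^{n_h}$ and a class $\U$ of progressively measurable $U$-valued controls, the problem is
\begin{equation}\label{OCP}\tag{OCP}
\min_{u\in\U}\ \E\Big[\int_0^Tf(t,x_t,u_t)\dd t+g(x_T)\Big]\quad\text{subject to \eqref{eq:state} and }\E[h(x_T)]=0.
\end{equation}
Section \ref{sec:background} defines the integrals and states our hypotheses (Assumption \ref{ass}).

We treat both adjoints as one vector in $\mathbb V=\R^n\times\mathbb S^n$, where $\mathbb S^n$ is the space of symmetric matrices, with inner product $\ip{(p,P)}{(y,D)}=p^\top y+\frac12\operatorname{tr}(PD)$. For a function $\varphi$ and a vector field $V$, let
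$$
J\varphi=(\nabla\varphi,\nabla^2\varphi),\qquad
\mathcal T_V(p,P)=\Big(\nabla V^\top p,\ \nabla V^\top P+P\nabla V+\sum_{\alpha=1}^np^\alpha\nabla^2V^\alpha\Big).
$$
Derivatives are in $x$, and are evaluated along a given pair $(x,u)$ unless stated otherwise. Define operators $A,\Sigma_j,\Gamma_i$ on $\mathbb V$ through their transposes:
\begin{equation}\label{eq:ops}
A^\top(p,P)=\mathcal T_b(p,P)+(0,\nabla\sigma_j^\top P\nabla\sigma_j),\qquad
\Sigma_j^\top=\mathcal T_{\sigma_j},\qquad \Gamma_i^\top=\mathcal T_{\gamma_i}.
\end{equation}
This is the setting of order $k=2$. If $\sigma$ does not depend on the control, one may take $k=1$: then $\mathbb V=\R^n$, and all matrix components are dropped.

For another control $v$, write $\Delta\varphi_t=\varphi(t,x_t,v_t)-\varphi(t,x_t,u_t)$. We use the It\^o processes
\begin{equation}\label{eq:LS}
L=\int_0^\cdot\big(A-\tfrac12\Sigma_j\Sigma_j\big)\dd t+\int_0^\cdot\Sigma_j\dd W^j,\qquad
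S^v=\int_0^\cdot\big(\Delta b-\tfrac12\nabla\sigma_j\Delta\sigma_j\big)\dd t+\int_0^\cdot\Delta\sigma_j\dd W^j.
\end{equation}
They can be lifted to a rough path jointly with $\bX$, however irregular the controls are. We write $\dd\mathbf L$, $\dd\mathbf S^v$ and $\dd\mathbf W$ for pathwise integration against components of such a joint lift.

\paragraph{Rough PMP.} The statement of our first result involves no BSDE.

\begin{theorem}[Rough PMP with controlled diffusion]\label{thm:rough}
Under Assumption \ref{ass}, let $(x,u)$ solve \eqref{OCP}. There are multipliers $\fp=(\fp_0,\dots,\fp_{n_h})\ne0$ with $\fp_0\in\{-1,0\}$, and a continuous process $\bY=(\mathbf p,\mathbf P)$ whose supremum has moments of all orders, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Adjoint equation}: path by path,
\begin{equation}\label{eq:radj}
\dd\bY_t=-\fp_0Jf\dd t-\dd\mathbf L_t^\top\bY_t-\Gamma_i^\top\bY_t\dd\bX_t^i.
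\end{equation}
\item \textbf{Transversality condition}: $\bY_T=J\ell(x_T)$, where $\ell=\fp_0g+\sum_{\alpha=1}^{n_h}\fp_\alpha h_\alpha$.
\item \textbf{Maximality condition}: for all $v\in\U$ and $s\le t$, the rough Hamiltonian increment
$$
\mathbf H^v_{s,t}=\int_s^t\mathbf p^\top\dd\mathbf S^v+\int_s^t\big(\fp_0\Delta f+\tfrac12\Delta\sigma_j^\top\mathbf P\Delta\sigma_j\big)\dd r
$$
is integrable, and $\E[\mathbf H^v_{s,t}\mid\F_s]\le0$ almost surely.
\end{enumerate}
If $\sigma$ does not depend on the control, (iii) is equivalent to the statement that $u_t$ maximizes $v\mapsto\E[\mathbf p_t\mid\F_t]^\top b(t,x_t,v)+\fp_0f(t,x_t,v)$ over $U$ for almost every $(t,\omega)$.
\end{theorem}

\paragraph{Unified PMP.} Our second result gives the adapted form of these conditions. Let
$$
H(t,x,v,p,q)=p^\top b(t,x,v)+q_j^\top\sigma_j(t,x,v)+\fp_0f(t,x,v).
$$
We call $(Y,Z,N)$ a \emph{square-integrable triple} if $Y$ is c\`adl\`ag and adapted, $Z=(Z_j)$ is progressively measurable, $N$ is a martingale with $N_0=0$ and $[N,W]=0$, and $\E[\sup_t|Y_t|^2+\int_0^T|Z|^2\dd t+|N_T|^2]<\infty$.

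\begin{theorem}[Unified PMP]\label{thm:unified}
Under Assumption \ref{ass}, let $(x,u)$ solve \eqref{OCP}. The multipliers in Theorem \ref{thm:rough} can be chosen so that the following holds. Exactly one square-integrable triple, with $Y=(p,P)$ and $Z_j=(q_j,Q_j)$, satisfies (i) and (ii). It also satisfies (iii) and (iv).
\begin{enumerate}[label=(\roman*)]
\item \textbf{Adjoint equation}:
\begin{equation}\label{eq:bsde}
\dd Y_t=-\big(\fp_0Jf+A^\top Y_t+\Sigma_j^\top Z_{j,t}\big)\dd t-\Gamma_i^\top Y_t\dd\bX^i_t+Z_{j,t}\dd W^j_t+\dd N_t.
\end{equation}
\item \textbf{Transversality condition}: $Y_T=J\ell(x_T)$.
\item \textbf{Maximality condition}: for almost every $(t,\omega)$ and all $v\in U$,
$$
\cH_t(v):=H(t,x_t,v,p_t,q_t)-H(t,x_t,u_t,p_t,q_t)+\tfrac12\Delta\sigma_j^\top P_t\Delta\sigma_j\le0.
$$
\item \textbf{Conditional bridge}: for all $s\le t$, $j\le d$ and $v\in\U$, almost surely,
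\begin{align}
(p_t,P_t)&=\E\big[(\mathbf p_t,\mathbf P_t)\mid\F_t\big],\label{eq:br1}\\
\E\Big[\int_s^tZ_j\dd r\,\Big|\,\F_s\Big]&=\E\Big[\int_s^t\bY\dd\mathbf W^j-\frac12\int_s^t\Sigma_j^\top\bY\dd r\,\Big|\,\F_s\Big],\label{eq:br2}\\
\E\Big[\int_s^t\cH_r(v_r)\dd r\,\Big|\,\F_s\Big]&=\E\big[\mathbf H^v_{s,t}\mid\F_s\big].\label{eq:br3}
\end{align}
\end{enumerate}
\end{theorem}

The first component of \eqref{eq:bsde} reads $\dd p=-\nabla_xH\dd t-\nabla\gamma_i^\top p\dd\bX^i+q_j\dd W^j+\dd N^p$. If $\gamma=0$ and the filtration is generated by $W$, then $N=0$ and \eqref{eq:bsde} is Peng's pair of BSDEs.

These theorems contain \cite[Theorems 1.1 and 1.2]{Lew2}, see Remark \ref{rem:lew}. They go further in three ways.
\begin{itemize}[leftmargin=5mm]
\item The Brownian diffusion is controlled, and the bridge covers all of $p,q,P,Q$.
\item The bridge holds for noise that is neither Gaussian nor a semimartingale, in any filtration satisfying the usual conditions. In contrast to \cite{FHTZ}, the rough path is random, has no deterministic bound and may be correlated with $W$, and terminal constraints are allowed.
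\item The bridge needs no extra smoothness. If $\gamma=0$, the diffusion may be measurable in time, of linear growth, and only $C^k$ in space.
\end{itemize}
For $\gamma=0$, the inequality in Theorem \ref{thm:unified}(iii) is Peng's, and for deterministic $\bX$ without constraints it is that of \cite{FHTZ}. In those cases our contribution is Theorem \ref{thm:rough} and the bridge.

\paragraph{Paper outline.}
\begin{itemize}[leftmargin=5mm]
\item Section \ref{sec:background} sets up a calculus for correlated noises and states the moment estimates. The proofs are in Appendix \ref{app}.
\item Section \ref{sec:unified} proves the unified PMP. A state difference $\delta$ and its square $\delta\delta^\top$ solve an exact linear system, so one linear theory handles both adjoints.
\item Section \ref{sec:rough} deduces the rough PMP, and Section \ref{sec:applications} gives applications and examples.
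\end{itemize}

\paragraph{Outlook.} We do not let the control enter $\gamma$, and we assume $b$ and $\sigma$ bounded when $\gamma\ne0$. We also do not treat the random coefficients allowed in \cite{FHTZ}, or rough paths that need more than two levels.

\section{Background}\label{sec:background}

\textbf{Notation.} Fix $T>0$ and $\nu\in(2,3)$. For a path $Y$, let $Y_{s,t}=Y_t-Y_s$ and $Y^*=\sup_{t\le T}|Y_t|$. The $\nu$-variation of a path or a two-parameter map on $[s,t]$ is $\|\cdot\|_{\nu,[s,t]}$, and we omit the interval $[0,T]$. Let $L^{\infty-}=\bigcap_{l<\infty}L^l(\Omega)$. An \emph{It\^o process} is a process $M=\int_0^\cdot a\dd t+\int_0^\cdot c_j\dd W^j$ with progressively measurable coefficients such that
$$
\nI{M}=\nI{(a,c)}:=\int_0^T|a|\dd t+\Big(\int_0^T|c|^2\dd t\Big)^{1/2}<\infty\quad\text{almost surely}.
$$

A \emph{rough path} $\bX=(X,\XX)$ is a continuous weakly geometric $\nu$-rough path with $X_0=0$. Thus Chen's relation holds, $\XX^{ii'}_{s,t}+\XX^{i'i}_{s,t}=X^i_{s,t}X^{i'}_{s,t}$, and
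$$
w_{\bX}(s,t)=\|X\|_{\nu,[s,t]}^\nu+\|\XX\|_{\nu/2,[s,t]}^{\nu/2}
$$
is finite, continuous and superadditive. Let $\cN(\bX)$ be the largest number of non-overlapping intervals $[s,t]\subset[0,T]$ with $w_\bX(s,t)\ge1$.

\begin{assumption}\label{ass}
Let $k=2$, or let $k=1$ and $\sigma$ be independent of the control.
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item The filtration $(\F_t)$ is complete and right-continuous, and $W$ is an $(\F_t)$-Brownian motion ($d=0$ is allowed). The random rough path $\bX$ is adapted, meaning that $\bX_{s,t}$ is $\F_t$-measurable, and
\begin{equation}\label{eq:exp}
\E\big[e^{\lambda\cN(\bX)}\big]<\infty\qquad\text{for all }\lambda>0.
\end{equation}
\item $U$ is a separable metric space and $\varkappa:U\to[1,\infty)$ is Borel. Every $v\in\U$ is progressively measurable, with $\sup_t\E[\varkappa(v_t)^l]<\infty$ for all $l$. The class $\U$ contains the constants and is stable under switching between two of its elements on a progressively measurable set.
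\item The maps $b,\sigma,f$ are Borel and continuous in $u$, and $b,\sigma,f,g,h$ are $C^k$ in $x$. The derivatives of $b,\sigma$ of orders $1,\dots,k$ are bounded, and $|b(t,0,u)|+|\sigma(t,0,u)|\le\varkappa(u)$. The maps $f/\varkappa(u)$, $g$, $h$ and their derivatives up to order $k$ are bounded by a polynomial in $|x|$.
\item $\gamma\in C_b^{k+2}([0,T]\times\R^n)$. If $\gamma\not\equiv0$, then $b$ and $\sigma$ are bounded.
\item $\bar x_0$ is $\F_0$-measurable and lies in $L^{\infty-}$. If $b,\sigma,f$ and the derivatives of $f,g,h$ of orders $1,\dots,k$ are bounded, $\bar x_0\in L^1$ is enough.
\end{enumerate}
\end{assumption}

The number $\cN(\bX)$ exceeds the greedy count of Cass, Litterer and Lyons by at most one. Hence \eqref{eq:exp} holds for the Gaussian rough paths used in \cite{Lew2}, including fBM with Hurst index above $1/3$, for a suitable $\nu$; see \cite{CLL} and \cite[Theorem 2.17]{Lew1}. It also holds for every deterministic rough path. It concerns only the law of $\bX$, and not the joint law of $(\bX,W)$.

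\subsection{Rough paths and martingale transforms}

We use three known results.

\textbf{(R1) Rough differential equations (RDEs)} \cite[Chapter 10]{FV}, \cite[Chapters 7--8]{FH}. Let $\bZ$ be a rough path, $V\in C_b^3$, and let $F_\alpha\in C_b^2$ be matrix-valued. The system
$$
\dd y=V(y)\dd\bZ,\qquad \dd\phi=\sum_\alpha F_\alpha(y)\phi\dd\bZ^\alpha,\qquad\phi_0=\mathrm{Id},
$$
has a unique solution for each $y_0$. The inverse $\psi=\phi^{-1}$ exists and solves $\dd\psi=-\sum_\alpha\psi F_\alpha(y)\dd\bZ^\alpha$. The paths $y,\phi,\psi$ depend continuously on $(y_0,\bZ)$ in the uniform norm, and are adapted when the data are. If $w_\bZ(s,t)\le\Lambda$, then
\begin{equation}\label{eq:local}
|y_{s,t}|\le Cw_\bZ(s,t)^{1/\nu},\qquad|\phi_t\psi_s|+|\phi_s\psi_t|\le C,
\end{equation}
where $C$ depends only on $\Lambda$, $\nu$, the dimensions, $\|V\|_{C_b^3}$ and $\|F\|_{C_b^2}$. Pathwise rough integrals obey the ordinary product rule. We handle time-dependent coefficients by appending time to the driver and the state, without further mention.

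\textbf{(R2) Rough integrals} \cite[Proposition 2.6]{FZ}. Let $K,K'$ be c\`adl\`ag paths such that $\|K'\|_\nu<\infty$ and $R_{s,t}=K_{s,t}-K'_sX_{s,t}$ has finite $\nu/2$-variation. Then $K$ is said to be controlled by $X$ with derivative $K'$. Its rough integral exists, and
$$
\Big|\int_s^tK\dd\bX^i-K_sX^i_{s,t}-K'_{i',s}\XX^{i'i}_{s,t}\Big|\le C\big(\|R\|_{\nu/2,[s,t]}\|X\|_{\nu,[s,t]}+\|K'\|_{\nu,[s,t]}\|\XX\|_{\nu/2,[s,t]}\big).
$$

\textbf{(R3) Martingale transforms} \cite[(1.2) and (1.18)]{FZK}. For a c\`adl\`ag adapted process $Y$ and a semimartingale $S$, let $\Pi(Y,S)_{s,t}=\int_{(s,t]}(Y_{r-}-Y_s)\otimes\dd S_r$. If $S$ is a martingale starting at $0$, then
$$
\big\|\|S\|_\nu\big\|_{L^2}\le C\|S^*\|_{L^2},\qquad
\E\|\Pi(Y,S)\|_{\nu/2}\le C\big\|\|Y\|_\nu\big\|_{L^2}\|S^*\|_{L^2}.
$$
Finite variation parts can be estimated pathwise. So both bounds hold for an It\^o process $S$, with $\nI S$ in place of $S^*$. By localization, $\|S\|_\nu$ and $\|\Pi(Y,S)\|_{\nu/2}$ are almost surely finite for every semimartingale $S$ whenever $\|Y\|_\nu$ is.

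\subsection{Joint lifts}

For a vector-valued It\^o process $M$, let $\mathbb M_{s,t}=\Pi(M,M)_{s,t}+\frac12[M]_{s,t}$. The \emph{joint lift} $\bZ(M)$ has first level $(X,M)$ and second level
\begin{equation}\label{eq:lift}
\begin{pmatrix}\XX_{s,t}&\Pi(X,M)_{s,t}\\ M_{s,t}\otimes X_{s,t}-\Pi(X,M)_{s,t}^\top&\mathbb M_{s,t}\end{pmatrix}.
\end{equation}
Thus $\int X\dd M$ is an It\^o integral, and $\int M\dd X$ is defined by integration by parts. This construction is due to Diehl, Oberhauser and Riedel \cite{DOR} for deterministic $\bX$, see also \cite{FZK}. It was extended to an adapted rough path and a correlated Brownian motion in \cite{BFGJ}. Adding components to $M$ does not change the existing entries, so any finite family of It\^o processes can be lifted at once.

Fix $\Lambda$ so large that $w_{\bZ(M)}(s,t)<\Lambda$ whenever $w_\bX(s,t)\le1$ and
$$
\varrho_M(s,t):=\|M\|_{\nu,[s,t]}+\|\Pi(X,M)\|_{\nu/2,[s,t]}+\|\mathbb M\|_{\nu/2,[s,t]}\le1.
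$$
Define stopping times by $\tau_0=0$ and $\tau_{m+1}=\inf\{t\ge\tau_m:w_{\bZ(M)}(\tau_m,t)\ge\Lambda\}\wedge T$. Let $\mathsf n(M)=\min\{m:\tau_m=T\}$. Part (c) below is the source of all our moment bounds.

\begin{proposition}[Joint lifts]\label{prop:lift}
Let Assumption \ref{ass}(a) hold.
\begin{enumerate}[label=(\alph*)]
\item $\bZ(M)$ is an adapted rough path.
\item If $\nI{M^m-M}\to0$ in probability, then $\bZ(M^m)\to\bZ(M)$ in probability in the $\nu$-variation rough path metric.
\item For all $\lambda,C_1>0$, the expectation $\E[e^{\lambda\mathsf n(M)}]$ is bounded uniformly over It\^o processes $M$ of a given dimension whose coefficients are bounded by $C_1$.
\end{enumerate}
\end{proposition}

\subsection{Mixed processes}

Let $\sD$ be the space of pairs $(K,K')$ of c\`adl\`ag adapted processes for which there is a semimartingale $S$ such that $K-S$ is almost surely controlled by $X$ with derivative $K'$. For such a pair, set
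\begin{equation}\label{eq:int}
\int_0^tK\dd\bX^i:=\int_0^t(K-S)\dd\bX^i+S_tX^i_t-\int_0^tX^i\dd S.
\end{equation}
For deterministic $X$, these pairs are the rough semimartingales of Friz and Zorin-Kranich \cite{FZK}. They exclude correlated $X$ because left-point Riemann sums can then diverge \cite[Example 1.2]{FZK}. Right-point sums do converge, as part (a) below shows.

A \emph{mixed process} is a process $Y=Y_0+S+\int_0^\cdot K_i\dd\bX^i$, where $Y_0$ is $\F_0$-measurable, $S$ is a semimartingale with $S_0=0$, and $K_i\in\sD$. We always give it the derivative $Y'_i=K_i$. Products and smooth functions carry the derivatives given by the Leibniz and chain rules. Equation \eqref{eq:bsde} is understood in this sense.

\begin{lemma}[Calculus for mixed processes]\label{lem:calc}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The integral \eqref{eq:int} is continuous and does not depend on $S$. It is the limit in probability of $\sum_{[r,s]\in\pi}(K_sX^i_{r,s}-K'_{i',s}\XX^{ii'}_{r,s})$ along deterministic partitions $\pi$ of $[0,t]$ with vanishing mesh. The space $\sD$ is an algebra and contains the mixed processes.
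\item Two scalar mixed processes satisfy
$$
\dd(Y\bar Y)=Y_-\dd\bar S+\bar Y_-\dd S+\dd[S,\bar S]+(Y\bar K_i+\bar YK_i)\dd\bX^i.
$$
\item Let $M$ be an It\^o process. Let $K$ be continuous, adapted and almost surely controlled by $(X,M)$, with continuous adapted derivative $(K',K'')$. Then $(K,K')\in\sD$. The pathwise integral of $K$ against the component $X^i$ of $\bZ(M)$ equals \eqref{eq:int}, and
$$
\int K\dd\mathbf M^\alpha=\int K\dd M^\alpha+\frac12\sum_\beta\int K''_\beta\dd[M^\beta,M^\alpha].
$$
\end{enumerate}
\end{lemma}

\subsection{Rough SDEs}

Given an It\^o process $M$ and an $\F_0$-measurable initial value, (R1) solves the RDE
\begin{equation}\label{eq:additive}
\dd x=\dd M+\gamma_i(t,x)\dd\bX^i
\end{equation}
driven by $\bZ(M)$. A \emph{solution of \eqref{eq:state}} is a continuous adapted process $x$ that solves \eqref{eq:additive} from $\bar x_0$ with $M=\int b(t,x,u)\dd t+\int\sigma_j(t,x,u)\dd W^j$. By Lemma \ref{lem:calc}(c), it is a mixed process and satisfies \eqref{eq:state} term by term.

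A \emph{linear system} is a family $(A,\Sigma_j,\Gamma_i)$ of matrix-valued processes such that $A$ and $\Sigma_j$ are bounded and progressively measurable, and one of the following holds:
\begin{itemize}[leftmargin=5mm]
\item $\Gamma=0$;
\item $\Gamma_i=F_i(t,x_t,\bar x_t)$, where $F_i\in C_b^2$, and $x,\bar x$ solve \eqref{eq:additive} for It\^o processes $M,\bar M$ with bounded coefficients.
\end{itemize}
Define $L$ as in \eqref{eq:LS}. The \emph{fundamental solution} $\Phi$ solves the RDE $\dd\Phi=\dd\mathbf L\,\Phi+\Gamma_i\Phi\dd\bX^i$ with $\Phi_0=\mathrm{Id}$, driven by $\bZ(M,\bar M,L)$, or by $\bZ(L)$ if $\Gamma=0$. Let $\Psi=\Phi^{-1}$.

\begin{theorem}[Linear equations]\label{thm:linear}
Let Assumption \ref{ass} hold, and let $(A,\Sigma,\Gamma)$ be a linear system. For deterministic $\xi_0$ and progressively measurable $(a,c)$ with $\nI{(a,c)}\in L^{\infty-}$, the equation
\begin{equation}\label{eq:linear}
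\dd\xi=(A\xi+a)\dd t+(\Sigma_j\xi+c_j)\dd W^j+\Gamma_i\xi\dd\bX^i
\end{equation}
has a unique solution among mixed processes. It equals $\Phi\xi_0+\V(a,c)$, where
\begin{equation}\label{eq:voc}
\V(a,c)_t=\Phi_t\int_0^t\Psi\big[(a-\Sigma_jc_j)\dd s+c_j\dd W^j\big].
\end{equation}
For every $l\ge2$,
\begin{equation}\label{eq:moment}
\|\xi^*\|_{L^l}\le C_l\big(|\xi_0|+\big\|\nI{(a,c)}\big\|_{L^{2l}}\big),\qquad\|\Phi^*\|_{L^l}+\|\Psi^*\|_{L^l}\le C_l.
\end{equation}
The constant depends on the system only through its dimension, $\|F\|_{C_b^2}$, and the bounds on $A$, $\Sigma$ and the coefficients of $M,\bar M$.
\end{theorem}

\begin{theorem}[State equation]\label{thm:state}
Under Assumption \ref{ass}, equation \eqref{eq:state} has a unique solution $x^u$ for every $u\in\U$. Each moment of $(x^u-\bar x_0)^*$ has a finite bound that depends on $u$ only through the numbers $\sup_t\E[\varkappa(u_t)^l]$.
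\end{theorem}

\section{Proof of the Unified Stochastic PMP}\label{sec:unified}

Assumption \ref{ass} is in force. Fix $u\in\U$ with state $x$. Optimality is used only at the end of Section \ref{sec:conclusion}. Since $\gamma\in C_b^{k+2}$, the operators \eqref{eq:ops} form a linear system. The symbols $\Phi,\Psi,\V$ now refer to this system. For $v\in\U$, set
$$
a^v=(\Delta b,\ \Delta\sigma_j\Delta\sigma_j^\top),\qquad c^v_j=(\Delta\sigma_j,\ 0).
$$

\subsection{Forward tangent processes}

Fix $v^1,\dots,v^{\bar m}\in\U$. A \emph{needle variation} is a control $v$ that equals $v^\alpha$ on $E_\alpha$ and equals $u$ outside $E=\bigcup_\alpha E_\alpha$. Here the $E_\alpha$ are disjoint deterministic Borel subsets of $[0,T]$. Write $\eps=|E|$.

For random variables, $O(\cdot)$ and $o(\cdot)$ are meant in every $L^l$, uniformly over needle variations. We write $\kappa$ for any nonnegative process with $\sup_t\|\kappa_t\|_{L^l}\le C_l$ for all $l$, again uniformly. By Theorem \ref{thm:state}, the maps $b,\sigma,f$ and the derivatives in Assumption \ref{ass}(c) are bounded by such a process on segments joining the states of two needle variations.

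\begin{lemma}[Stability]\label{lem:stab}
If two needle variations $v,\bar v$ agree outside a deterministic set of times of measure $\eps'$, then $(x^v-x^{\bar v})^*=O((\eps')^{1/k})$.
\end{lemma}

\begin{proof}
The difference solves \eqref{eq:linear}. The coefficients are the averages of $\nabla b(t,\cdot,v_t)$, $\nabla\sigma_j(t,\cdot,v_t)$ and $\nabla\gamma_i(t,\cdot)$ over the segment between the two states. The forcing terms are $\varphi(t,x^{\bar v},v)-\varphi(t,x^{\bar v},\bar v)$ for $\varphi=b,\sigma_j$. They are bounded by $\kappa$ and vanish outside the exceptional set, and the diffusion forcing is zero if $k=1$. Apply \eqref{eq:moment} and Minkowski's inequality.
\end{proof}

Treating $\delta\delta^\top$ as a state variable is Peng's idea \cite{Peng}. We apply it to the exact difference of two states.

\begin{lemma}[Tangent process]\label{lem:tangent}
For a needle variation $v$, let $\delta=x^v-x$. Let $\xi=(\delta,\delta\delta^\top)$ if $k=2$, and $\xi=\delta$ if $k=1$. There are progressively measurable $a,c$ such that
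\begin{equation}\label{eq:forcing}
|a-a^v|+|c-c^v|\le\kappa|\delta|\mathbf 1_E
\end{equation}
and $(\xi-\V(a,c))^*=o(\eps)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: An exact linear system.} Let $k=2$. For $\varphi\in\{b,\sigma_j,\gamma_i\}$, put
$$
\varphi^{(1)}=\int_0^1\nabla\varphi(t,x+\lambda\delta,u)\dd\lambda,\qquad
\varphi^{(2)}=2\int_0^1(1-\lambda)\nabla^2\varphi(t,x+\lambda\delta,u)\dd\lambda,
$$
and $\widehat\varphi=\varphi(t,x^v,v)-\varphi(t,x^v,u)$. Note that $\widehat\gamma_i=0$. Taylor's formula gives two expressions for the same increment:
$$
\varphi(t,x^v,v)-\varphi(t,x,u)=\nabla\varphi\,\delta+\tfrac12\varphi^{(2)}:\delta\delta^\top+\widehat\varphi=\varphi^{(1)}\delta+\widehat\varphi.
$$
For $\varphi=\gamma_i$ these are identities between $C^2$ functions of $(t,x,x^v)$, so they hold in $\sD$. Define
$$
\mathcal R_\varphi(y,D)=\big(\nabla\varphi\,y+\tfrac12\varphi^{(2)}:D,\ \varphi^{(1)}D+D\varphi^{(1)\top}\big).
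$$
Use the first expression in the equation for $\delta$. Use the second one and Lemma \ref{lem:calc}(b) for $\delta\delta^\top$. Then $\xi$ solves \eqref{eq:linear} from $0$, with coefficients
$$
\widetilde A(y,D)=\mathcal R_b(y,D)+\big(0,\sigma_j^{(1)}D\sigma_j^{(1)\top}\big),\qquad\widetilde\Sigma_j=\mathcal R_{\sigma_j},\qquad\widetilde\Gamma_i=\mathcal R_{\gamma_i}.
$$
Writing $y\odot z=yz^\top+zy^\top$, the forcing terms are
$$
a=\big(\widehat b,\ \widehat\sigma_j\widehat\sigma_j^\top+\widehat b\odot\delta+\widehat\sigma_j\odot(\sigma_j^{(1)}\delta)\big),\qquad c_j=\big(\widehat\sigma_j,\ \widehat\sigma_j\odot\delta\big).
$$
If $k=1$, take instead $(\widetilde A,\widetilde\Sigma_j,\widetilde\Gamma_i)=(b^{(1)},\sigma_j^{(1)},\gamma_i^{(1)})$, $a=\widehat b$ and $c=0$.

We have $|\widehat\varphi|\le\kappa\mathbf 1_E$ and $|\widehat\varphi-\Delta\varphi|\le C|\delta|\mathbf 1_E$, which gives \eqref{eq:forcing}. Moreover, $\widetilde\Gamma=F(t,x,x^v)$ for a fixed $F\in C_b^2$ with $F(t,x,x)=\Gamma$. So $(\widetilde A,\widetilde\Sigma,\widetilde\Gamma)$ is a linear system with bounds independent of $v$. We mark its associated objects with a tilde. By Theorem \ref{thm:linear}, $\xi=\widetilde\V(a,c)$.

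\textbf{Step 2: Convergence of the fundamental solutions.} Take any sequence of needle variations with $\eps\to0$. By Lemma \ref{lem:stab}, $\delta^*\to0$ in probability. The control in $\varphi^{(1)}$ and $\varphi^{(2)}$ is always $u$. Continuity in $x$ therefore implies that $\widetilde A\to A$ and $\widetilde\Sigma\to\Sigma$ boundedly in $\dd t\otimes\Prob$-measure. Let $M$ and $M^v$ be the It\^o parts of $x$ and $x^v$. Then $\nI{\widetilde L-L}+\nI{M^v-M}\to0$ in probability.

By Proposition \ref{prop:lift}(b), $\bZ(M,M^v,\widetilde L)\to\bZ(M,M,L)$ in probability. The pairs $(\widetilde\Phi,\widetilde\Psi)$ and $(\Phi,\Psi)$ are the images of these rough paths under the same continuous map from (R1). With the uniform bounds \eqref{eq:moment}, this yields
\begin{equation}\label{eq:flowconv}
(\widetilde\Phi-\Phi)^*+(\widetilde\Psi-\Psi)^*=o(1).
\end{equation}

\textbf{Step 3: Comparison.} Split $(a,c)=(0,c^v)+(a,\bar c)$, where $\bar c=c-c^v$. If $k=2$, the first part has size $\sqrt\eps$, but it causes no error. Indeed, the coefficients of both systems preserve $\R^n\times\{0\}$, and act there as $(\nabla b,\nabla\sigma_j,\nabla\gamma_i)$. Since $c^v$ takes values in this subspace, uniqueness in Theorem \ref{thm:linear} gives $\widetilde\V(0,c^v)=\V(0,c^v)$. If $k=1$, then $c^v=0$.

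For the second part, \eqref{eq:forcing} and Lemma \ref{lem:stab} give $\nI{(a,\bar c)}=O(\eps)$ and $\int_0^T|\bar c|\dd t=O(\eps^{3/2})$. By \eqref{eq:voc}, uniformly in time,
$$
\widetilde\V(a,\bar c)-\V(a,\bar c)=(\widetilde\Phi-\Phi)\int_0^\cdot\widetilde\Psi(a\dd t+\bar c_j\dd W^j)+\Phi\int_0^\cdot(\widetilde\Psi-\Psi)(a\dd t+\bar c_j\dd W^j)+O(\eps^{3/2}).
$$
This is $o(\eps)$ by \eqref{eq:flowconv} and the H\"older and Burkholder--Davis--Gundy (BDG) inequalities.
\end{proof}

\subsection{Duality identities}

Fix any $\fp\in\R^{1+n_h}$, and define $\ell$ as in Theorem \ref{thm:rough}. Set
$$
\eta=J\ell(x_T),\qquad\theta_t=\fp_0Jf(t,x_t,u_t),\qquad\Theta_t=\int_0^t\Phi^\top\theta\dd s,\qquad\zeta=\Phi_T^\top\eta+\Theta_T.
$$
Then $\zeta\in L^{\infty-}$. The c\`adl\`ag martingale $\fm_t=\E[\zeta\mid\F_t]$ has a Kunita--Watanabe decomposition
$$
\fm=\fm_0+\int_0^\cdot\mu_j\dd W^j+\fm^\perp,\qquad[\fm^\perp,W]=0.
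$$
By BDG, $\int_0^T|\mu|^2\dd t$ and $[\fm^\perp]_T$ lie in $L^{\infty-}$. The next lemma extends the classical representation of the It\^o adjoint through the linearized flow \cite[Chapter 7]{YZ}.

\begin{lemma}[Adjoint processes]\label{lem:adj}
The unique pathwise solution of \eqref{eq:radj} with $\bY_T=\eta$ is $\bY=\Psi^\top(\zeta-\Theta)$, and $\bY^*\in L^{\infty-}$. The unique square-integrable triple that solves \eqref{eq:bsde} with $Y_T=\eta$ is
\begin{equation}\label{eq:YZN}
Y=\Psi^\top(\fm-\Theta),\qquad Z_j=\Psi^\top\mu_j-\Sigma_j^\top Y,\qquad N=\int_0^\cdot\Psi^\top\dd\fm^\perp.
\end{equation}
\end{lemma}

\begin{proof}
By the pathwise product rule, \eqref{eq:radj} is equivalent to $\dd(\Phi^\top\bY)=-\Phi^\top\theta\dd t$. Together with \eqref{eq:moment}, this proves the first claim.

By (R1) and Lemma \ref{lem:calc}(c), $\Phi$ and $\Psi$ are mixed processes, with
\begin{equation}\label{eq:PhiPsi}
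\begin{aligned}
\dd\Phi&=A\Phi\dd t+\Sigma_j\Phi\dd W^j+\Gamma_i\Phi\dd\bX^i,\\
\dd\Psi&=-\Psi(A-\Sigma_j\Sigma_j)\dd t-\Psi\Sigma_j\dd W^j-\Psi\Gamma_i\dd\bX^i.
\end{aligned}
\end{equation}
The triple \eqref{eq:YZN} is square integrable by \eqref{eq:moment}, and $Y_T=\eta$. Lemma \ref{lem:calc}(b) gives
$$
\dd Y=\Psi^\top\dd\fm-\theta\dd t-(A-\Sigma_j\Sigma_j)^\top Y\dd t-\Sigma_j^\top Y\dd W^j-\Sigma_j^\top\Psi^\top\mu_j\dd t-\Gamma_i^\top Y\dd\bX^i,
$$
which is \eqref{eq:bsde}. Conversely, for any square-integrable solution, the same lemma gives
$$
\dd(\Phi^\top Y+\Theta)=\Phi^\top(Z_j+\Sigma_j^\top Y)\dd W^j+\Phi^\top\dd N.
$$
So $\Phi^\top Y+\Theta$ is a local martingale with integrable supremum and terminal value $\zeta$. It therefore equals $\fm$. Taking brackets with $W^j$ identifies $Z_j$, and then $N$.
\end{proof}

\begin{lemma}[Rough and It\^o duality]\label{lem:dual}
Let $\nI{(a,c)}\in L^{\infty-}$, and let $S=\int_0^\cdot(a-\frac12\Sigma_jc_j)\dd t+\int_0^\cdot c_j\dd W^j$. Almost surely,
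\begin{equation}\label{eq:dual1}
\ip{\eta}{\V(a,c)_T}+\int_0^T\ip{\theta}{\V(a,c)}\dd t=\int_0^T\ip{\bY}{\dd\mathbf S}.
\end{equation}
For $s\le t$, the integral $\int_s^t\ip{\bY}{\dd\mathbf S}$ lies in $L^{\infty-}$, and
\begin{equation}\label{eq:dual2}
\E\Big[\int_s^t\ip{\bY}{\dd\mathbf S}\,\Big|\,\F_s\Big]=\E\Big[\int_s^t\big(\ip{Y}{a}+\ip{Z_j}{c_j}\big)\dd r\,\Big|\,\F_s\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $I=\int_0^\cdot\Psi[(a-\Sigma_jc_j)\dd t+c_j\dd W^j]$, so that $\V(a,c)=\Phi I$. Apply Lemma \ref{lem:calc}(c) to the adapted integrands $\Psi$ and $\Psi^\top\Theta$. It gives $\int\Psi\dd\mathbf S=I$ and $\int\ip{\Psi^\top\Theta}{\dd\mathbf S}=\int\ip{\Theta}{\dd I}$. The rough integral is linear for each $\omega$, so the anticipative vector $\zeta$ can be taken outside it:
\begin{equation}\label{eq:pull}
\int_s^t\ip{\bY}{\dd\mathbf S}=\ip{\zeta}{I_{s,t}}-\int_s^t\ip{\Theta}{\dd I}.
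\end{equation}
Integrability follows from BDG. Integration by parts in the last term gives \eqref{eq:dual1}.

Now condition \eqref{eq:pull} on $\F_s$. Against the drift of $I$, we may replace $\zeta$ by $\fm_r$. Against its martingale part, we use the It\^o isometry. The result is the conditional expectation of
$$
\int_s^t\big(\ip{\fm-\Theta}{\Psi(a-\Sigma_jc_j)}+\ip{\mu_j}{\Psi c_j}\big)\dd r.
$$
By \eqref{eq:YZN}, this integrand equals $\ip Ya+\ip{Z_j}{c_j}$.
\end{proof}

\subsection{Conditional bridge}

\begin{proposition}\label{prop:bridge}
Identities \eqref{eq:br1}--\eqref{eq:br3} hold for every $u\in\U$ and every $\fp\in\R^{1+n_h}$.
\end{proposition}

\begin{proof}
Since $\Psi_t$ and $\Theta_t$ are $\F_t$-measurable, Lemma \ref{lem:adj} gives \eqref{eq:br1}. For \eqref{eq:br2}, use \eqref{eq:dual2} with $a=0$, with $c_j$ an arbitrary constant vector, and with $c_{j'}=0$ for $j'\ne j$.

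For \eqref{eq:br3}, take $(a,c)=(a^v,c^v)$. Then $S=(S^v,\int\Delta\sigma_j\Delta\sigma_j^\top\dd t)$, and
\begin{equation}\label{eq:ham}
\mathbf H^v_{s,t}=\int_s^t\ip{\bY}{\dd\mathbf S}+\int_s^t\fp_0\Delta f\dd r,\qquad
\cH_r(v_r)=\ip{Y_r}{a^v_r}+\ip{Z_{j,r}}{c^v_{j,r}}+\fp_0\Delta f_r.
\end{equation}
So \eqref{eq:br3} also follows from \eqref{eq:dual2}.
\end{proof}

\subsection{Proof of the PMP}\label{sec:conclusion}

Let $\mathcal J(v)\in\R^{1+n_h}$ consist of the expected cost of $v$, followed by $\E[h(x^v_T)]$. The function $\cH$ is linear in $\fp$. So there is $\lambda^v\in L^1([0,T],\R^{1+n_h})$ with $\fp^\top\lambda^v(t)=\E[\cH_t(v_t)]$ for all $\fp$ and almost every $t$. Put $z^v=\int_0^T\lambda^v\dd t$.

\begin{lemma}[Needle expansion]\label{lem:needle}
Uniformly over needle variations, $\mathcal J(v)-\mathcal J(u)=z^v+o(\eps)$.
\end{lemma}

\begin{proof}
Fix $\fp$, and use the notation of Lemma \ref{lem:tangent}. Taylor's formula gives
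$$
\big|f(t,x^v,v)-f(t,x,u)-\Delta f-\ip{Jf}{\xi}\big|\le\kappa|\delta|\mathbf 1_E+|\delta|^k\omega_t,
$$
where $\omega_t=\sup_{\lambda\in[0,1]}|\nabla^kf(t,x+\lambda\delta,u)-\nabla^kf(t,x,u)|$. We have $\omega\le\kappa$, and $\omega_t\to0$ in probability for each $t$ along every sequence with $\eps\to0$. Since $(\delta^*)^k=O(\eps)$, the right side has integral $o(\eps)$ against $\dd t\otimes\Prob$. The terminal function $\ell$ is treated in the same way. By Lemmas \ref{lem:tangent} and \ref{lem:dual},
\begin{align*}
\fp^\top(\mathcal J(v)-\mathcal J(u))&=\E\Big[\ip\eta{\xi_T}+\int_0^T\big(\ip\theta\xi+\fp_0\Delta f\big)\dd t\Big]+o(\eps)\\
&=\E\int_0^T\big(\ip Ya+\ip{Z_j}{c_j}+\fp_0\Delta f\big)\dd t+o(\eps).
\end{align*}
By \eqref{eq:forcing}, replacing $(a,c)$ with $(a^v,c^v)$ changes this by at most
$$
\E\Big[Y^*\int_E\kappa|\delta|\dd t\Big]+\Big(\int_E\E|Z|^2\dd t\Big)^{1/2}\Big(\E\int_E\kappa^2|\delta|^2\dd t\Big)^{1/2}.
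$$
The first term is $O(\eps^{3/2})$. The second is $o(1)\,O(\eps)$, because $t\mapsto\E|Z_t|^2$ is integrable. We conclude by \eqref{eq:ham}.
\end{proof}

The remaining argument combines finely distributed needles \cite{LY} with the classical separation argument based on Brouwer's theorem \cite{AS}, which is also used in \cite{Lew2}.

\begin{proof}[Proof of Theorem \ref{thm:unified}]
Let $u$ be optimal, and let $e_0=(1,0,\dots,0)$. The convex set
$$
\mathcal K=\operatorname{conv}\{z^v:v\in\U\}+\R_+e_0
$$
contains $z^u=0$.

\textbf{Step 1: The origin is not interior to $\mathcal K$.} Suppose that it is. Then a simplex with vertices in $\mathcal K$ contains a closed ball $\mathcal B$ of radius $2\rho>0$ around $0$. Barycentric coordinates give controls $v^1,\dots,v^{\bar m}$ and a representation
$$
y=\sum_\alpha w_\alpha(y)z^{v^\alpha}+\beta(y)e_0,\qquad y\in\mathcal B,
$$
where $w(y)$ is a probability vector, $\beta(y)\ge0$, and both are continuous in $y$.

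Let $w$ be a probability vector and $\vartheta\in(0,1)$. Divide $[0,T]$ into $m$ equal cells. In each cell, use $v^1,\dots,v^{\bar m}$ in turn on the fractions $\vartheta w_1,\dots,\vartheta w_{\bar m}$ of the cell, and use $u$ on the rest. This defines a needle variation $v[w]$ with $\eps=\vartheta T$. As $m\to\infty$,
$$
z^{v[w]}=\sum_\alpha\int_{E_\alpha}\lambda^{v^\alpha}\dd t\longrightarrow\vartheta\sum_\alpha w_\alpha z^{v^\alpha}\qquad\text{uniformly in }w.
$$
This is clear for continuous integrands, and follows in general by approximation in $L^1$. Choose $m=m(\vartheta)$ so that the error is at most $\vartheta^2$. By Lemma \ref{lem:needle},
$$
G_\vartheta(w):=\vartheta^{-1}\big(\mathcal J(v[w])-\mathcal J(u)\big)\longrightarrow\sum_\alpha w_\alpha z^{v^\alpha}\qquad\text{uniformly in $w$ as }\vartheta\to0.
$$
The controls $v[w]$ and $v[w']$ agree outside a set of measure $C|w-w'|$. So $G_\vartheta$ is continuous, by Lemma \ref{lem:stab}. For small $\vartheta$, the continuous map
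$$
y\mapsto y-\beta(y)e_0-G_\vartheta(w(y))-\rho e_0
$$
sends $\mathcal B$ into itself. At a fixed point, $G_\vartheta(w(y))=-(\rho+\beta(y))e_0$. Thus $v[w(y)]$ satisfies the constraints and costs strictly less than $u$, a contradiction.

\textbf{Step 2: Multipliers.} By Step 1, there is $\fp\ne0$ with $\fp^\top y\le0$ on $\mathcal K$. Since $e_0\in\mathcal K$, we have $\fp_0\le0$, and we rescale so that $\fp_0\in\{-1,0\}$. Then
\begin{equation}\label{eq:integrated}
\E\int_0^T\cH_t(v_t)\dd t\le0\qquad\text{for all }v\in\U.
\end{equation}
Lemma \ref{lem:adj} gives (i), (ii) and uniqueness. Proposition \ref{prop:bridge} gives (iv).

\textbf{Step 3: Maximality.} Fix $v_0\in U$. Apply \eqref{eq:integrated} to the control that equals $v_0$ on the progressively measurable set $\{\cH_t(v_0)>0\}$ and equals $u$ elsewhere. Since $\cH_t(u_t)=0$, that set is null. Let $v_0$ range over a countable dense subset of $U$. Continuity of $\cH_t$ then gives (iii).
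\end{proof}

\section{Proof of the Rough Stochastic PMP}\label{sec:rough}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Take the multipliers constructed in Section \ref{sec:conclusion}. Lemma \ref{lem:adj} gives (i), (ii) and the moment bound. Condition (iii) follows from \eqref{eq:br3} and $\cH\le0$.

Conversely, (iii) and \eqref{eq:br3} imply \eqref{eq:integrated}, and hence $\cH\le0$ by Step 3 above. So the two maximality conditions are equivalent. If $\sigma$ does not depend on the control, then $\cH_t(v)=p_t^\top\Delta b+\fp_0\Delta f$, and the last assertion follows from \eqref{eq:br1}.
\end{proof}

\begin{remark}[Recovering the results of \cite{Lew2}]\label{rem:lew}
Take $k=1$, $\varkappa$ constant, and $\U=L^2_\F([0,T]\times\Omega,U)$ with $U$ a subset of Euclidean space. With $d=0$ and $\bX$ a Gaussian rough path, $L=\int\nabla b\dd t$, and Theorem \ref{thm:rough} gives \cite[Theorem 1.1]{Lew2}. It needs a $C_b^3$ noise coefficient in place of $C_b^4$, and continuous gradients in place of Lipschitz ones.

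With $\gamma=0$ and the Brownian filtration of \cite{Lew2}, we have $N=0$, and $\Phi$ solves the It\^o tangent equation. Under the hypotheses of \cite[Theorem 1.2]{Lew2}, it also solves the rough tangent equation there \cite[Section 3.1]{Lew2}. By the pathwise product rule, the rough adjoint of that theorem is $\Psi^\top(\zeta-\Theta)$. It thus coincides with ours, and Theorem \ref{thm:unified} gives \cite[Theorem 1.2]{Lew2}.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Controlled Stratonovich equations}

The open problem in \cite{Lew2} concerns equations of the form
\begin{equation}\label{eq:strat}
\dd x=\mathbf b(t,x,u)\dd t+\sigma_j(t,x,u)\dd\mathbf W^j.
\end{equation}
Suppose that $\mathbf b$ is bounded, that $\sigma(\cdot,\cdot,u)$ is bounded in $C_b^3$ uniformly in $u$, and that Assumption \ref{ass} holds with $b=\mathbf b+\frac12\nabla\sigma_j\sigma_j$ and $\gamma=0$.

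For an adapted step control with finitely many values, \eqref{eq:strat} is an ordinary RDE on each step. By Lemma \ref{lem:calc}(c), its solution solves \eqref{eq:state}. These controls are dense for convergence in $\dd t\otimes\Prob$-measure. The linearization in Lemma \ref{lem:stab} and \eqref{eq:moment} show that $u\mapsto x^u$ is continuous for this convergence. So \eqref{eq:state} is the unique continuous extension of \eqref{eq:strat} from step controls to all progressively measurable controls, and Theorem \ref{thm:rough} is a rough PMP for it.

\subsection{Correlated fractional noise}

Let $W,W^\perp$ be independent scalar Brownian motions that generate the filtration, and let $\rho\in[-1,1]$. Let
$$
X_t=\int_0^t\mathsf K(t,s)\dd\big(\rho W_s+\sqrt{1-\rho^2}\,W^\perp_s\big)
$$
be an fBM with Hurst index above $1/3$ and Volterra kernel $\mathsf K$, and let $\XX_{s,t}=\frac12X_{s,t}^2$. For $U=[-1,1]$ and a positive $\gamma_0\in C_b^4(\R)$, consider
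$$
\min_u\ \E\Big[\int_0^T\tfrac12u_t^2\dd t-x_{1,T}x_{2,T}\Big],\qquad\dd x_1=u\dd W,\quad\dd x_2=\gamma_0(x_2)\dd\bX,\quad x_0=0.
$$
Here $\fp_0=-1$, $\mathbf p_{1,t}=x_{2,T}$ and $\mathbf P_{11}=0$. Therefore
$$
\mathbf H^v_{s,t}=x_{2,T}\int_s^t(v-u)\dd W-\frac12\int_s^t(v^2-u^2)\dd r.
$$
We have $x_{2,T}=\chi(X_T)$, where $\chi'=\gamma_0(\chi)$ and $\chi(0)=0$. The Clark--Ocone formula gives
$$
q_{1,t}=\rho\,\mathsf K(T,t)\,\E[\gamma_0(x_{2,T})\mid\F_t]
$$
for the first component of $q$. The maximality condition says that $u_t$ is the projection of $q_{1,t}$ onto $[-1,1]$. This control is indeed optimal, since the cost equals $\E\int_0^T(\frac12u^2-q_1u)\dd t$.

If the rough integral were omitted from $\mathbf H^v$, the condition would give $u=0$, which is wrong for $\rho\ne0$. So the pointwise maximality condition of \cite{Lew2} does not extend unchanged to controlled diffusions, even after adding the term in $\mathbf P$.

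\subsection{One exponential moment is not enough}

Condition \eqref{eq:exp} cannot be replaced by $\E[e^{\lambda_0\cN(\bX)}]<\infty$ for any fixed $\lambda_0>0$. Let $T=2$ and $d=0$. Let $\mathsf e$ be an exponential random variable of rate $\lambda>2\lambda_0$, and let $X_t=(t-1)^+\mathsf e$, with its canonical lift and the usual augmentation of its filtration. Then $\cN(\bX)\le2\mathsf e$, so the weaker condition holds.

Minimize $\E[x_T]$ subject to $\dd x=u\dd t+\lambda\sin(x)\dd X$, $x_0=0$ and $u_t\in[0,1]$. All states are nonnegative, so $u=0$ is optimal, with $x=0$. For $t<1$, the $\sigma$-algebra $\F_t$ is trivial and $\mathbf p_t=-e^{\lambda\mathsf e}$. Hence $\E[\mathbf p_t\mid\F_t]=-\infty$.

\subsection{Adjoint matching with controlled diffusion}

Adjoint matching can be read as a method of successive approximations in which a pathwise adjoint replaces the BSDE \cite{DH,Lew2}. Proposition \ref{prop:bridge} justifies the same replacement for controlled diffusions. For any current control $u$, with $\fp=-e_0$,
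$$
\E\int_0^T\cH_t(v_t)\dd t=\E\big[\mathbf H^v_{0,T}\big]\qquad\text{for all }v\in\U.
$$
The left side is the objective of an update based on Peng's Hamiltonian, and involves $(p,q,P)$. A sample of $\mathbf H^v_{0,T}$ is an unbiased estimator of it, and requires neither a BSDE nor a conditional expectation. We make no claim about convergence of the resulting iteration.

\appendix
\section{Proofs for Rough SDEs}\label{app}

\subsection{Joint lifts}

\begin{proof}[Proof of Proposition \ref{prop:lift}]
(a) Chen's relation and the symmetry identity follow directly from \eqref{eq:lift}. The variation norms are finite by (R3).

(b) Each entry of $\bZ(M^m)-\bZ(M)$ is a sum of terms linear in $M^m-M$. For example,
$$
\Pi(M^m,M^m)-\Pi(M,M)=\Pi(M^m-M,M^m)+\Pi(M,M^m-M).
$$
Stop all processes when one of $\|X\|_\nu$, $\nI M$, $\nI{M^m}$, computed on $[0,t]$, reaches a fixed level. The stopped differences tend to zero in $L^1$, by (R3), the Cauchy--Schwarz inequality for the brackets, and bounded convergence. The probability of stopping before $T$ is small, uniformly in $m$, when the level is large.

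(c) Let $\tau\le T$ be a stopping time, $\eps\le1$, and
$$
\tau'=\inf\{t\ge\tau:w_\bX(\tau,t)\ge1\}\wedge(\tau+\eps)\wedge T.
$$
For $D\in\F_\tau$, the processes $\widehat X=\mathbf 1_D(X_{\cdot\wedge\tau'}-X_{\cdot\wedge\tau})$ and $\widehat M=\mathbf 1_D(M_{\cdot\wedge\tau'}-M_{\cdot\wedge\tau})$ are adapted. They satisfy $\|\widehat X\|_\nu\le\mathbf 1_D$ and $\nI{\widehat M}\le C\sqrt\eps\,\mathbf 1_D$. By (R3) and the Cauchy--Schwarz inequality, $\E[\mathbf 1_D\varrho_M(\tau,\tau')]\le C\sqrt\eps\,\Prob(D)$. That is,
\begin{equation}\label{eq:cond}
\E[\varrho_M(\tau,\tau')\mid\F_\tau]\le C\sqrt\eps.
\end{equation}

Call the step $[\tau_m,\tau_{m+1}]$ \emph{short} if
$$
\tau_{m+1}<T,\qquad\tau_{m+1}-\tau_m\le\eps,\qquad w_\bX(\tau_m,\tau_{m+1})<1.
$$
This event lies in $\F_{\tau_{m+1}}$. On it, $\tau_{m+1}\le\tau_m'$ and $w_{\bZ(M)}(\tau_m,\tau_{m+1})=\Lambda$, so $\varrho_M(\tau_m,\tau_m')>1$ by the choice of $\Lambda$. By \eqref{eq:cond}, its conditional probability given $\F_{\tau_m}$ is at most $C\sqrt\eps$. By successive conditioning, any $m'$ prescribed steps are all short with probability at most $(C\sqrt\eps)^{m'}$.

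Among the steps that end before $T$, at most $\cN(\bX)+T/\eps$ are not short. On $\{\mathsf n(M)>m\}$, the first $m$ steps all end before $T$. For $C\sqrt\eps\le1$, a union bound over subsets of these steps gives
$$
\Prob(\mathsf n(M)>m)\le\Prob\big(\cN(\bX)+T/\eps>m/2\big)+2^m(C\sqrt\eps)^{m/2}.
$$
Given $\lambda$, choose $\eps$ with $2(C\sqrt\eps)^{1/2}\le e^{-2\lambda}$. Multiply by $e^{\lambda m}$, sum over $m$, and use \eqref{eq:exp}.
\end{proof}

\subsection{Mixed processes}

\begin{proof}[Proof of Lemma \ref{lem:calc}]
For two-parameter processes, write $\Xi\approx\Xi'$ if the sums of $\Xi-\Xi'$ tend to zero in probability along deterministic partitions with vanishing mesh. Two kinds of terms are negligible in this sense.
\begin{itemize}[leftmargin=10mm]
\item[(N1)] The product of a factor of finite $\nu$-variation and a factor of finite $\nu/2$-variation, if one of them tends to zero uniformly as $t-s\to0$. This follows from H\"older's inequality, since $3/\nu>1$. The same argument covers the error in (R2). These terms remain negligible after multiplication by a pathwise bounded factor.
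\item[(N2)] $K_s\Pi(Y,S)_{s,t}$, where $K$ is c\`adl\`ag adapted, $Y$ is continuous adapted, and $S$ is a semimartingale. The sum is a stochastic integral whose integrand tends to zero, so dominated convergence for stochastic integrals applies.
\end{itemize}

(a) The process $SX^i-\int X^i\dd S$ has no jumps, and its increments are $S_tX^i_{s,t}-\Pi(X^i,S)_{s,t}$. Hence \eqref{eq:int} is continuous, and $\Pi(X^i,S)_{s,t}\to0$ uniformly as $t-s\to0$. Up to the error in (R2),
\begin{equation}\label{eq:germ}
\int_s^tK\dd\bX^i=(K_s+S_{s,t})X^i_{s,t}+K'_{i',s}\XX^{i'i}_{s,t}-\Pi(X^i,S)_{s,t}.
\end{equation}
By (R3), the integral is controlled by $X$, so mixed processes lie in $\sD$.

In \eqref{eq:germ}, substitute $K_s+S_{s,t}=K_t-K'_sX_{s,t}-R_{s,t}$, where $R$ has finite $\nu/2$-variation. Then use $\XX^{i'i}-X^{i'}X^i=-\XX^{ii'}$. For every c\`adl\`ag adapted $Y$ of finite $\nu$-variation, (N1) and (N2) give
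\begin{equation}\label{eq:right}
Y_t\int_s^tK\dd\bX^i\approx Y_t\big(K_tX^i_{s,t}-K'_{i',t}\XX^{ii'}_{s,t}\big).
\end{equation}
Here we split $Y_t\Pi=Y_s\Pi+Y_{s,t}\Pi$. The case $Y=1$ gives the Riemann sums, and hence independence of $S$.

Let $K,\bar K\in\sD$ have semimartingale parts $S,\bar S$. Write $(K\bar K)_{s,t}=K_s\bar K_{s,t}+\bar K_sK_{s,t}+K_{s,t}\bar K_{s,t}$. By (R3), $K\bar K\in\sD$, with semimartingale part $\int K_-\dd\bar S+\int\bar K_-\dd S$ and derivative $K\bar K'+\bar KK'$.

(b) Let $I=\int K_i\dd\bX^i$ and $\bar I=\int\bar K_i\dd\bX^i$. We have the exact identity
$$
(Y\bar Y)_{s,t}=\big(Y_s\bar S_{s,t}+\bar Y_sS_{s,t}+S_{s,t}\bar S_{s,t}\big)+\big(Y_t\bar I_{s,t}+\bar Y_tI_{s,t}-I_{s,t}\bar I_{s,t}\big).
$$
The sums of the first bracket converge to the three semimartingale terms in the statement. By (N1),
$$
I_{s,t}\bar I_{s,t}\approx K_{i,t}\bar K_{i',t}X^i_{s,t}X^{i'}_{s,t}=(K_{i'}\bar K_i+\bar K_{i'}K_i)_t\,\XX^{ii'}_{s,t}.
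$$
Let $G_i=Y\bar K_i+\bar YK_i$. Its derivative is $G'_{ii'}=Y\bar K'_{ii'}+\bar YK'_{ii'}+K_{i'}\bar K_i+\bar K_{i'}K_i$. By \eqref{eq:right}, the second bracket is $\approx G_{i,t}X^i_{s,t}-G'_{ii',t}\XX^{ii'}_{s,t}$. By (a), its sums converge to $\int G_i\dd\bX^i$.

(c) By (R3), $(K,K')\in\sD$ with $S=\int K''\dd M$. The pathwise integral against $X^i$ is the limit of the sums of
$$
K_sX^i_{s,t}+K'_{i',s}\XX^{i'i}_{s,t}+\sum_\beta K''_{\beta,s}\big(M^\beta_{s,t}X^i_{s,t}-\Pi(X^i,M^\beta)_{s,t}\big)\approx K_tX^i_{s,t}-K'_{i',t}\XX^{ii'}_{s,t}.
$$
So it equals \eqref{eq:int}. For the integral against $M^\alpha$, all terms containing $\Pi$ are negligible by (N2). What remains is $K_sM^\alpha_{s,t}+\frac12\sum_\beta K''_{\beta,s}[M^\beta,M^\alpha]_{s,t}$, whose sums have the stated limit.
\end{proof}

\subsection{Linear equations}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
By (R1) and Lemma \ref{lem:calc}(c), equations \eqref{eq:PhiPsi} hold for every linear system. By Lemma \ref{lem:calc}(b), a mixed process $\xi$ then solves \eqref{eq:linear} if and only if $\dd(\Psi\xi)=\Psi[(a-\Sigma_jc_j)\dd t+c_j\dd W^j]$. This gives existence, uniqueness and \eqref{eq:voc}.

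If $\Gamma=0$, the bounds \eqref{eq:moment} are classical. Otherwise we use a Doss--Sussmann transformation, restarted and discounted at the stopping times $\tau_m$ of $\bZ(M,\bar M)$. Let $\mathsf n=\mathsf n(M,\bar M)$, and let $R$ be the fundamental solution of $(0,0,\Gamma)$. By \eqref{eq:local}, there is a deterministic $C_0\ge1$ such that, in operator norm,
$$
|R_tR_{\tau_m}^{-1}|\le C_0,\qquad|R_{\tau_m}R_t^{-1}|\le C_0\qquad\text{for }t\in[\tau_m,\tau_{m+1}].
$$
For $m<\mathsf n$, set $B_t=C_0^{-m}R_{\tau_m}R_t^{-1}$ on $[\tau_m,\tau_{m+1})$, and let $B_T=B_{T-}$. This process is adapted, and
$$
|B|\le C_0,\qquad|B|\,|B^{-1}|\le C_0^2,\qquad|B^{-1}|\le C_0^{\mathsf n}.
$$

Let $y=B\xi$. Between the stopping times, the rough terms cancel by Lemma \ref{lem:calc}(b). So $\dd y=\alpha\dd t+\beta_j\dd W^j$ there, with
$$
\alpha=BAB^{-1}y+Ba,\qquad\beta_j=B\Sigma_jB^{-1}y+Bc_j.
$$
Thus $|\alpha|\le C(|y|+|a|)$ and $|\beta|\le C(|y|+|c|)$ for a deterministic $C$. At a time $\tau_{m+1}<T$, we have $y_{\tau_{m+1}}=C_0^{-1}R_{\tau_{m+1}}R_{\tau_m}^{-1}y_{\tau_{m+1}-}$, so $|y|$ does not increase. It\^o's formula therefore gives
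$$
|y_t|^2\le|\xi_0|^2+\int_0^t\big(2\ip y\alpha+|\beta|^2\big)\dd s+2\int_0^t\ip{y}{\beta_j}\dd W^j.
$$
Stop when $|\xi|$ reaches a large level, apply the BDG, Young and Gr\"onwall inequalities, and let the level tend to infinity. This yields
$$
\|y^*\|_{L^{2l}}\le C_l\big(|\xi_0|+\big\|\nI{(a,c)}\big\|_{L^{2l}}\big).
$$
Since $\xi^*\le C_0^{\mathsf n}y^*$, H\"older's inequality and Proposition \ref{prop:lift}(c) give the first bound in \eqref{eq:moment}. By \eqref{eq:PhiPsi}, the columns of $\Phi$ and of $\Psi^\top$ solve equations of the form \eqref{eq:linear} without forcing. This gives the second bound.
\end{proof}

\subsection{The state equation}

\begin{proof}[Proof of Theorem \ref{thm:state}]
If $\gamma=0$, this is the classical theorem for It\^o equations with Lipschitz coefficients \cite[Chapter 1]{YZ}. So assume that $b$ and $\sigma$ are bounded.

By \eqref{eq:local}, any solution satisfies $(x-\bar x_0)^*\le C\mathsf n(M)$. The moment bounds follow from Proposition \ref{prop:lift}(c). The difference of two solutions solves \eqref{eq:linear} from $0$ without forcing, with averaged gradients as coefficients. It vanishes by Theorem \ref{thm:linear}.

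For existence, we use Carath\'eodory's delay approximation. Let $x^\eps$ solve \eqref{eq:additive} from $\bar x_0$ with
$$
\dd M^\eps=b(t,x^\eps_{t_\eps},u_t)\dd t+\sigma_j(t,x^\eps_{t_\eps},u_t)\dd W^j,\qquad t_\eps=(t-\eps)^+.
$$
It is constructed by (R1), successively on intervals of length $\eps$, and is adapted. For each $t$, we have $w_\bX(t_\eps,t)\to0$ almost surely as $\eps\to0$. By \eqref{eq:cond}, $\varrho_{M^\eps}(t_\eps,t)\to0$ in probability. So \eqref{eq:local} shows that $d^\eps_t:=1\wedge|x^\eps_t-x^\eps_{t_\eps}|$ tends to zero in probability, and hence in every $L^l(\dd t\otimes\Prob)$.

The difference $x^\eps-x^{\eps'}$ solves \eqref{eq:linear} from $0$. Its coefficients are averaged gradients, with bounds independent of $\eps,\eps'$. Its forcing terms are bounded by $C(d^\eps+d^{\eps'})$. By \eqref{eq:moment}, $\|(x^\eps-x^{\eps'})^*\|_{L^2}\to0$ as $\eps,\eps'\to0$.

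Let $x$ be the continuous adapted limit, and let $M=\int b(t,x,u)\dd t+\int\sigma_j(t,x,u)\dd W^j$. Then $\nI{M^\eps-M}\to0$ in probability. By Proposition \ref{prop:lift}(b) and the continuity in (R1), $x$ solves \eqref{eq:additive} for this $M$.
\end{proof}

\end{document}
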